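# The price of not normalizing the Dantzig estimator: exact results for Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Dantzig estimator depends on the units in which the predictors are measured, and the normalized one does not. We ask which model the standard estimator selects when the predictors are independent Gaussian variables with arbitrary variances. Under a signal strength condition, it selects the true model together with a set of irrelevant variables that depends neither on the noise nor on the tuning parameter. The size of this set is governed by an explicit function $\Lambda$ of the variances. If there are $s$ relevant variables, $s+\Lambda\to\infty$ and $\Lambda=o(n/\log p)$, then its prediction and estimation errors are asymptotically $1+\Lambda/s$ times those of the normalized estimator. We also find how strong a low-variance predictor must be to keep its sign. For every variance profile we obtain the probability that the two estimators coincide and the order of the prediction error.

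**MSC 2020 subject classifications:** Primary 62J05, 62J07; secondary 90C05.

**Keywords and phrases:** Dantzig selector, normalization, false discoveries, dual certificate, Wishart matrix.

**Contents**

1. Introduction
2. Preliminaries and auxiliary results
3. Main results

## 1. Introduction

### 1.1. Regression model

Let $Y=X\beta+\varepsilon$, where $X=[x_1,\dots,x_p]$ is an $n\times p$ matrix and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Let $T$ be the support of $\beta$, $\bar T$ its complement, and $s=|T|\ge1$. We write $\|\cdot\|$ for the Euclidean or operator norm and put $D=\operatorname{diag}(\|x_1\|,\dots,\|x_p\|)$. On the set

$$\{\beta':\ |D^{-1}X^T(Y-X\beta')|_\infty\le r\}$$

the *standard* Dantzig estimator $\hat\beta_D$ minimizes $|\beta'|_1$ (see [1, 2]), and the *normalized* estimator $\hat\beta_N$ minimizes $|D\beta'|_1$. In case of ties we take an extreme point of the solution set.

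Mielniczuk and Szymanowski [10] showed that these estimators differ. Their upper bounds for $\hat\beta_D$ carry an extra factor of order $K^2$, where $K$ is the ratio of the largest to the smallest column norm. They point out that upper bounds cannot rank the two methods. In their simulations, with independent Gaussian predictors of unequal variances, $\hat\beta_D$ picked up high-variance irrelevant predictors and lost low-variance relevant ones.

We ask *which variables the choice of units brings into the model, and what each of them costs*.

**Motivating example.** Let $p=2$, $\varepsilon=0$, $\|x_1\|=1$, $\|x_2\|=K$ and $x_1^Tx_2=K\rho$ with $1/K<\rho<1$. If $\beta_2=0$ and $\beta_1>r/(1-\rho)$, Lemma 1 below gives

$$D\hat\beta_N=(\beta_1-r,\ 0),\qquad D\hat\beta_D=\Big(\beta_1-\frac r{1-\rho},\ \frac r{1-\rho}\Big).$$

The false discovery has standardized size at least $r$, however small $\rho$ is, and increasing $r$ makes it larger. In a random design, chance correlations can produce this effect for many variables at once.

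From now on the rows of $X$ are independent $N(0,\operatorname{diag}(d_1^2,\dots,d_p^2))$ with arbitrary $d_j>0$. All parameters may depend on $n$. We assume throughout that

$$n,p\to\infty,\qquad (s+\log p)\log p=o(n),\qquad r\ge A\sigma\sqrt{\log p}\tag{1}$$

for a fixed $A>\sqrt2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The answer is expressed through

$$t_j=\frac{\sqrt n\,d_j^{-1}}{\big(\sum_{i\in T}d_i^{-2}\big)^{1/2}},\qquad \Lambda=\sum_{j\notin T}2\bar\Phi(t_j),\qquad \Gamma=\sum_{j\notin T}2\varphi(t_j).\tag{2}$$

To first order, irrelevant variables are selected independently with probabilities $2\bar\Phi(t_j)$. Each adds $r^2$ to the squared prediction error, until that error saturates at order $r^2n/\log p$.

Earlier work gives sufficient conditions for the two estimators to agree [10], conditions for exact model selection by the Dantzig selector [6], and sharp thresholds for exact selection by the LASSO [14]. Thresholds for noiseless weighted $\ell^1$ recovery are studied in [9]. Our main results concern the range in which exact selection has already failed.

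That shrinkage itself can create false discoveries was shown for the LASSO, at linear sparsity, in [13]. The vector $g_0$ below is the certificate of Fuchs [5]. Duval and Peyré [3] use the shortest dual certificate to describe the support of the LASSO at small noise. The dual of the Dantzig program has an $\ell^1$ objective, so it has no evident reason to choose the shortest Euclidean certificate. We prove that it does, and we count the constraints active at that certificate.

Section 2 analyses the certificate. Section 3 contains the main results and examples.

## 2. Preliminaries and auxiliary results

Put $z_j=x_j/(\sqrt n\,d_j)$, $\ell_j=\|z_j\|$ and $\theta_j=\sqrt n\,d_j\beta_j$. Then $Y=Z\theta+\varepsilon$, and $Z$ has independent $N(0,1/n)$ entries. In these coordinates the estimators $\hat\theta_D$ and $\hat\theta_N$ solve

$$\min\sum_jw_j|\vartheta_j|\quad\text{subject to}\quad|z_j^T(Y-Z\vartheta)|\le r\ell_j\ \text{ for all }j,\tag{$P_w$}$$

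with $w=t$ and $w=\ell$, respectively. Note that $\|t_T\|^2=n$.

Let $W_S=Z_S^TZ_S$, let $P_S$ be the projection onto the span of $Z_S$, and let $Q=I-P_T$. For a set $S$ and $y\in\{-1,1\}^S$ define

$$\xi=W_S^{-1}Z_S^T\varepsilon,\qquad q=W_S^{-1}(\ell_jy_j)_{j\in S},\qquad\delta_S=\xi-rq,\qquad\delta_{\bar S}=0.\tag{3}$$

The residual of $\theta+\delta$ is then $(I-P_S)\varepsilon+rZ_Sq$. The first lemma is deterministic.

**Lemma 1.** *Let $S\supseteq T$ with $W_S$ invertible. Let $b\in\mathbb R^S$ satisfy $|b_j|=w_j$ and $\operatorname{sgn}b_T=\operatorname{sgn}\theta_T$. Suppose that $v=W_S^{-1}b$ has no zero coordinate, and define $\delta$ by (3) with $y=\operatorname{sgn}v$. Assume that*

*(a) $|z_j^TZ_Sv|<w_j$ and $|z_j^T(\varepsilon-Z\delta)|\le r\ell_j$ for $j\notin S$;*

*(b) $b_j\delta_j>0$ for $j\in S\setminus T$.*

*If $\theta+\delta$ has the signs of $\theta$ on $T$, it is the unique solution of $(P_w)$. Otherwise no solution has these signs on $T$.*

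*Proof.* Let $f(\vartheta)=b_T^T\vartheta_T+\sum_{j\notin T}w_j|\vartheta_j|$ and $g=Z_Sv$. For feasible $\vartheta$,

$$\sum_jw_j|\vartheta_j|\ \ge\ f(\vartheta)\ \ge\ g^TZ\vartheta\ \ge\ g^TY-r\sum_{j\in S}\ell_j|v_j|.$$

The point $\theta+\delta$ is feasible and gives equality in the last two inequalities. Conversely, these two equalities force $\vartheta_{\bar S}=0$ and $z_j^T(Y-Z\vartheta)=r\ell_jy_j$ on $S$. So $\theta+\delta$ is the unique feasible minimizer of $f$, and the first claim follows. A solution with the signs of $\theta$ on $T$ is a local feasible minimizer of the convex function $f$, and hence equals $\theta+\delta$. ∎

We write "whp" for "with probability tending to one", and $C$ for absolute constants. The Gaussian singular value bound and a union bound (see [4, Section 9.3]) show that whp

$$\|W_M-I\|\le C\sqrt{|M|\log p/n}\quad\text{for all }M\text{ with }|M|\log p\le n.\tag{4}$$

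In particular, $\max_j|\ell_j-1|\le C\sqrt{\log p/n}$.

Put $L=4\sqrt{\log p}$. Recall that $(1+t)/2\le\varphi(t)/\bar\Phi(t)\le1+t$ for $t\ge0$. Hence, if $u=1+o(1/\log p)$,

$$\bar\Phi(ut)=(1+o(1))\bar\Phi(t)\quad\text{uniformly in }0\le t\le L.\tag{5}$$

Indices with $t_j>L$ contribute $o(1)$ to $\sum\bar\Phi(ut_j)$ and to $\sum(1+t_j)\varphi(t_j)$. In particular,

$$\Lambda/2\le\Gamma\le(1+L)\Lambda+o(1).\tag{6}$$

Fix $a\in(\sqrt2/A,1)$.

**Lemma 2.** *Let $S\ne\emptyset$ and $y$ be functions of $Z$, with $|S|\le k=o(n/\log p)$. Then whp, for every $r$ allowed by (1),*

$$|\xi|_\infty\le ar,\qquad|z_j^T(I-P_S)\varepsilon|\le ar\ell_j,\qquad|z_j^T\varepsilon|\le ar\ell_j\quad\text{for all }j.$$

*Moreover, $\|\delta_S+ry\|=o_P(r\sqrt{|S|})$, and*

$$\|Z\delta\|^2=(1+o_P(1))r^2|S|,\qquad\sum_j\ell_j|\delta_j|=(1+o_P(1))r|S|.$$

*Proof.* Given $Z$ satisfying (4), the variables in the first display are centred normal. Their variances are at most $(1+o(1))\sigma^2$, $\sigma^2\ell_j^2$ and $\sigma^2\ell_j^2$. A union bound applies because $aA>\sqrt2$. Next, $\|\xi\|=O_P(\sigma\sqrt{|S|})$ and $\sigma=o(r)$, while $\|q-y\|=o(\sqrt{|S|})$ by (4). The last two formulas follow from (4) and the Cauchy–Schwarz inequality. ∎

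**Lemma 3.** *Let $nW$ be a standard $k\times k$ Wishart matrix with $\nu\in\{n,n+1\}$ degrees of freedom, where $k\le n/2$.*

*(i) Fix a unit vector $e$ and put $\Pi=I-ee^T$. Then*

$$W^{-1}e=\lambda(e+c),\qquad W^{-1}=\lambda(e+c)(e+c)^T+H\tilde W^{-1}H^T,$$

*where $\lambda$, $c$ and $\tilde W$ are independent and:*

- *$n/\lambda\sim\chi^2_{\nu-k+1}$;*
- *$c$ is distributed as $\Pi G/\chi_{\nu-k+2}$, with $G\sim N(0,I_k)$ independent of the denominator;*
- *$n\tilde W$ is standard Wishart of order $k-1$ with $\nu+1$ degrees of freedom;*
- *$H$ is a function of $c$ with $HH^T=\Pi+cc^T$.*

*(ii) For fixed vectors $h,h'$, with probability at least $1-p^{-3}$,*

$$\Big|h^TW^{-1}h'-\frac n{\nu-k+1}h^Th'\Big|\le C\|h\|\|h'\|\sqrt{\log p/n}.$$

*Proof.* Rotate $e$ to the first basis vector and partition $B=nW$ accordingly. By [11, Theorem 3.2.10], the variable $B_{11}-B_{12}B_{22}^{-1}B_{21}$ is $\chi^2_{\nu-k+1}$ and independent of $(B_{21},B_{22})$. Given $B_{22}$, the vector $c=-B_{22}^{-1}B_{21}$ is $N(0,B_{22}^{-1})$. So the joint density of $(B_{22},c)$ is proportional to

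$$(\det B_{22})^{(\nu-k+1)/2}\exp\{-\tfrac12\operatorname{tr}B_{22}(I+cc^T)\}.$$

Thus, given $c$, the matrix $B_{22}$ is Wishart with $\nu+1$ degrees of freedom and scale $(I+cc^T)^{-1}$. The density of $c$ is proportional to $(1+\|c\|^2)^{-(\nu+1)/2}$, which is the stated law. Block inversion gives (i).

By (i), $e^TW^{-1}e=\lambda$. Part (ii) follows by chi-square concentration and polarization. ∎

We now introduce the certificates. Put $b_j=t_j\operatorname{sgn}\beta_j$ for $j\in T$. For $M\subseteq\bar T$, let $g_M$ be the shortest vector, if one exists, satisfying

$$Z_T^Tg=b_T,\qquad|z_j^Tg|\le t_j\quad(j\in M).\tag{7}$$

By the Karush–Kuhn–Tucker (KKT) conditions, a solution of (7) is the shortest exactly when it can be written as $Zv$, with $v$ supported on $T\cup F$ for some $F\subseteq M$ and

$$v_j\ne0,\qquad z_j^Tg=-t_j\operatorname{sgn}v_j\quad(j\in F).\tag{8}$$

Write

$$g_0=g_\emptyset=Z_TW_T^{-1}b_T,\qquad\tau=\|g_0\|/\sqrt n,\qquad N_j=z_j^Tg_0/\tau\quad(j\notin T).$$

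The $N_j$ are independent standard normal variables, independent of $Z_T$. Given $Z_T$, they are also independent of the vectors $Qz_j$. By Lemma 3, $n/\tau^2\sim\chi^2_{n-s+1}$, so (1) gives $\tau=1+o(1/\log p)$ whp. We work on this event, which depends only on $Z_T$.

**In the rest of this section assume that $\Lambda\log p=o(n)$.** Put

$$U=\{j\notin T:t_j\le L\},\qquad m=\lceil40(\Lambda+\log p)\rceil,\qquad\eta=(s+m)\log p/n.$$

Then $\eta\to0$.

**Lemma 4.** *Whp, for every $M\subseteq U$, the vector $g_M$ exists and has a representation (8) with*

$$|F|<m,\qquad\|v_F\|^2\le4m,\qquad\|g_M-g_0\|^2\le2m.$$

*Proof.* Take $F\subseteq U$ with $|F|\le m$ and numbers $b_j=\pm t_j$, $j\in F$. Put $v=W_{T\cup F}^{-1}b$, and call $(F,b_F)$ *admissible* if $v_jb_j<0$ for all $j\in F$. With $V=Z_F^TQZ_F$, elimination of $v_T$ gives

$$Z_{T\cup F}v=g_0+QZ_Fv_F,\qquad b_F=\tau N_F+Vv_F.\tag{9}$$

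Since $V^{-1}$ is a principal submatrix of $W_{T\cup F}^{-1}$, we have $\|V-I\|=O(\sqrt\eta)$ on the event (4).

*Step 1: whp no admissible pair has $|F|=m$.* Condition on $Z_T$ and fix a pair with $|F|=m$. By symmetry we may take $b_F=t_F$. Put $u=t_F/\tau$. Admissibility means that $N_F\in u+V(0,\infty)^m$. Given $QZ_F$, this has probability

$$\det V\prod_{j\in F}\varphi(u_j)\int_{(0,\infty)^m}\exp\{-u^TVh-\|Vh\|^2/2\}\,dh.$$

Restrict to the event that the spectrum of $V$ lies in $[1/2,2]$. There $\det V\le2^m$ and $\|Vh\|^2\ge\|h\|^2/4$, and the ratio $\rho_h=\|QZ_Fh\|^2/\|h\|^2$ lies in $[1/2,2]$. After using the first two bounds, keep only the restriction on $\rho_h$.

Given $QZ_Fh$, the variable $u^TVh$ is normal with mean $\rho_hu^Th$ and variance at most $\rho_h\|u\|^2\|h\|^2/n$. Hence

$$E\big[e^{-u^TVh};\ \tfrac12\le\rho_h\le2\big]\le\exp\{-u^Th/2+\|u\|^2\|h\|^2/n\}.$$

Since $\|u\|^2/n=O(\eta)$, the restricted probability of admissibility is, for large $n$, at most

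$$2^m\prod_{j\in F}\int_0^\infty\varphi(u_j)e^{-u_jh/3-h^2/18}\,dh=\prod_{j\in F}6\bar\Phi(u_j).$$

By (5), $\Lambda':=\sum_{j\in U}2\bar\Phi(t_j/\tau)\le(1+o(1))\Lambda$. The sum over all sets and signs is therefore at most $(6\Lambda')^m/m!\le2^{-m}\to0$.

*Step 2: existence and sparsity.* We use the exchange argument behind dual active set methods [8]. By (4), $g_{M'}$ exists whenever $|M'|\le m$. Among such sets $M'\subseteq M$, choose one maximizing $\|g_{M'}\|$. Its representation (8) gives an admissible pair, so $|F|<m$. Also $g_F=g_{M'}$ by the KKT conditions. If $g_F$ violated the constraint of some $j\in M$, then $g_{F\cup\{j\}}$ would be strictly longer, contradicting maximality. Hence $g_M=g_F$.

*Step 3: norms.* Let $\Sigma=\sum_{j\in U}(\tau|N_j|-t_j)_+^2$. By (8) and (9),

$$\|v_F\|^2/2\le\|g_M-g_0\|^2=v_F^T(b_F-\tau N_F)\le\|v_F\|\sqrt\Sigma.$$

The overshoot of $|N_j|$ above a level, given that it exceeds the level, is stochastically smaller than $|N_j|$. So, given $Z_T$, the sum $\Sigma$ has mean at most $\tau^2\Lambda'$ and variance at most $3\tau^4\Lambda'$. Chebyshev's inequality gives $\Sigma\le m$ whp. ∎

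From now on $g=g_U$, and $v,F$ come from its representation (8). Put

$$S=T\cup F,\qquad b=Z_S^Tg,\qquad y=\operatorname{sgn}v_S,\qquad F_0=\{j\notin T:|N_j|>t_j\}.$$

**Lemma 5.** *(i) Whp $|z_j^Tg|<t_j$ for all $j\notin S$, and $v_S$ has no zero coordinate.*

*(ii) $|F\triangle F_0|=o_P(1+\Lambda)$.*

*(iii) Whp $|v_S-\lambda_0b|_\infty\le CL$ for a scalar $\lambda_0=1+o(1)$.*

*(iv) $\sum_{j\in F}(t_j+|v_j|)=\Gamma+o_P(\Gamma+\sqrt n)$.*

*Proof.* We delete one constraint at a time, as in [7]. For $j\in U$, let $g^j=g_{U\setminus\{j\}}$ if this vector exists and lies within distance $\sqrt{2m}$ of $g_0$. Otherwise let $g^j=g_0$. By Lemma 4, whp the first case holds for all $j$.

The vector $g^j$ does not depend on $z_j$, and $g^j-g_0\perp g_0$. So, given the other columns, $\zeta_j=z_j^T(g^j-g_0)$ is centred normal with variance at most $2m/n$ and is independent of $N_j$. Whp all $|\zeta_j|\le1$ and all $\tau|N_j|\le L$.

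(i) If $|\tau N_j+\zeta_j|<t_j$, then $g=g^j$ and constraint $j$ is inactive. If $|\tau N_j+\zeta_j|>t_j$, then $j\in F$, since otherwise the KKT conditions would give $g=g^j$. Equality has probability zero. Thus whp

$$F=\{j\in U:|\tau N_j+\zeta_j|>t_j\}.\tag{10}$$

Columns outside $T\cup U$ are independent of $g$, and $\|g\|^2=(1+o(1))n$. Whp they all satisfy $|z_j^Tg|<L<t_j$, and likewise $F_0\subseteq U$. Finally, for each fixed $(S,b)$ the vector $W_S^{-1}b$ has a density.

(ii) Given the other columns, the probability that $j\in U$ belongs to exactly one of $F_0$ and the right side of (10) is at most

$$2E\big|\bar\Phi((t_j-\zeta_j)/\tau)-\bar\Phi(t_j)\big|.$$

For $u\ge0$ we have $|\bar\Phi(u-x)-\bar\Phi(u)|\le|x|e^{u|x|}\varphi(u)$. Since $L\sqrt{m/n}\to0$, this and (5) bound the last display by $o(1)\bar\Phi(t_j)$, uniformly in $j\in U$. Markov's inequality gives (ii), and also

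$$\sum_{j\in F\triangle F_0}(1+t_j)=o_P(1+\Gamma).\tag{11}$$

(iii) Let $j\in F$, and let $g^j=Zv^j$ be the representation from Lemma 4. By (4),

$$v_j^2/2\le\|g-g^j\|^2=\sum_i(v_i-v_i^j)\,z_i^T(g-g^j).$$

Terms with $i\in T$ vanish. Terms with $i\in U\setminus\{j\}$ are nonpositive by (7) and (8). The term $i=j$ is at most $|v_j|(L+1)$. So $|v_j|\le2L+2$, while $|b_j|\le L$.

For the coordinates in $T$, write $P_Tz_j=\tau N_jg_0/\|g_0\|^2+z_j'$ for $j\in U$. Projecting $g=Zv$ onto the span of $Z_T$ gives

$$v_T=\Big(1-\frac{\tau N_F^Tv_F}{\|g_0\|^2}\Big)W_T^{-1}b_T-W_T^{-1}Z_T^T\sum_{j\in F}v_jz_j'.$$

Given $Z_T$, the vectors $z_j'$ are independent of $(N_j,Qz_j)_{j\in U}$, which determine $F$ and $v_F$. The last term is therefore conditionally centred normal, with coordinate variances $O(m/n)$. The bracket is $1+O(Lm/n)$. By Lemma 3(ii), whp $W_T^{-1}b_T$ differs from $nb_T/(n-s+1)$ by $O(L)$ in each coordinate. This proves (iii).

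(iv) On $F$ we have $t_j+|v_j|=|b_j-v_j|$. By (9),

$$|b_F-v_F-\tau N_F|_1=|(V-I)v_F|_1=O(\sqrt\eta\,m)=o(\Gamma+\sqrt n).$$

For $j\in F\triangle F_0$ we have $\tau|N_j|\le t_j+1$. So (11) allows us to replace $\sum_F\tau|N_j|$ by $\sum_{F_0}\tau|N_j|$. Finally, $\sum_{F_0}|N_j|$ has mean $\Gamma$ and variance $O(L\Gamma)+o(1)$, and $L=o(\sqrt n)$. ∎

To apply Lemma 1 we need to control every coordinate of $q$, although $S$ and $y$ depend on the design.

**Lemma 6.** *Whp*

$$|q-y-\omega b|_\infty=O(\sqrt\eta),\qquad\max_{j\notin S}|z_j^TZ_Sq|=O(\sqrt\eta),$$

*where the scalar $\omega$ satisfies $n\omega=\Gamma+o_P(\Gamma+\sqrt{sn})$. In particular, $|q_F-y_F|_\infty=o_P(1)$.*

*Proof.* Fix a possible value of $(S,b)$ with $|S|<s+m$, and put $v=W_S^{-1}b$. Let $E_{S,b}$ be the event that $v_jb_j<0$ on $S\setminus T$ and $|z_j^TZ_Sv|<t_j$ off $S$. This event identifies $g$ and its active constraints, so these events are disjoint. By Lemmas 4 and 5, their union holds whp.

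Because $\|Z_Sv\|^2=b^Tv$, the probability $P(E_{S,b}\mid Z_S)$ is a function of $v$ alone. Apply Lemma 3(i) with $e=b/\|b\|$. Since $\tilde W$ is independent of $v$, *its law is unchanged by conditioning on $E_{S,b}$ and $v$*.

We may therefore apply Lemma 3(ii) to $\tilde W$, with $H^Ty$ and each row of $H$. With conditional probability at least $1-p^{-2}$,

$$\big|W_S^{-1}y-\lambda(e+c)(e+c)^Ty-\mu(\Pi+cc^T)y\big|_\infty\le C(1+\|c\|^2)\sqrt\eta,\tag{12}$$

where $\mu=n/(n-|S|+3)$. Summing over the disjoint events shows that (12) holds whp for the random $(S,b)$.

By (4), $\lambda=1+o(1)$ and $\|c\|=o(1)$. The approximation in (12) is thus $\mu y$, plus a multiple of $b$, plus $c$ times a scalar of size $O(\sqrt{|S|})$. By Lemma 5(iii), the vector $c=v_S/(\lambda\|b\|)-e$ differs from a multiple of $b$ by $O(L/\sqrt n)$ in each coordinate. Hence, for some scalar $\omega$,

$$|W_S^{-1}y-y-\omega b|_\infty=O(\sqrt\eta).\tag{13}$$

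Also $\|q-W_S^{-1}y\|=O(\sqrt\eta)$ by (4), which proves the first bound.

To identify $\omega$, take the scalar product with $b$ in (13):

$$\omega\|b\|^2=(v_S-b)^Ty+O(\sqrt\eta\,|b|_1).$$

Here $\|b\|^2=n+O(mL^2)=(1+o(1))n$ and $|b|_1\le\sqrt{sn}+\sum_Ft_j$. The coordinates in $F$ contribute $\sum_F(t_j+|v_j|)$ to $(v_S-b)^Ty$. By Lemma 5(iii), those in $T$ contribute $o(\sqrt{sn})+O(sL)=o(\sqrt{sn})$. Lemma 5(iv) now gives the formula for $\omega$. By (6), $\omega L=o_P(1)$, which gives the claim about $q_F$.

It remains to treat $j\notin S$. Given $E_{S,b}$ and $Z_S$, the vector $z_j$ is Gaussian conditioned on a symmetric slab. Šidák's inequality [12] states that two symmetric slabs are positively correlated under a centred Gaussian law. So the conditioning does not increase the tail probabilities of $|z_j^TZ_Sq|$. Since $\|Z_Sq\|=O(\sqrt{|S|})$ on (4), a union bound finishes the proof. ∎

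## 3. Main results

### 3.1. The normalized Dantzig estimator

The first theorem describes the benchmark and tells when the standard estimator reproduces it. It places no restriction on the variances.

**Theorem 1.** *Assume that $\min_{j\in T}|\theta_j|\ge2r$. Then whp $\hat\beta_N$ has support $T$, and*

$$\|X(\hat\beta_N-\beta)\|^2=(1+o_P(1))r^2s,\qquad|D(\hat\beta_N-\beta)|_1=(1+o_P(1))rs.$$

*Moreover,*

$$P(\hat\beta_D=\hat\beta_N)=\prod_{j\in T}\Phi(t_j)\prod_{j\notin T}\big(2\Phi(t_j)-1\big)+o(1).\tag{14}$$

*Proof.* Take $S=T$ and $y=\operatorname{sgn}\theta_T$ in (3). By Lemma 3(ii) and (4), whp $|q-y|_\infty=o(1)$. By independence, whp $\max_{j\notin T}|z_j^TZ_Tq|=o(1)$. Lemma 1 applies with $w=\ell$ and $v=q$. Indeed, by Lemma 2 all constraints off $T$ are inactive and $|\delta|_\infty<2r$. So $\hat\theta_N=\theta+\delta$, and Lemma 2 gives the errors.

By the KKT conditions, this point solves $(P_t)$ exactly when

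$$b_j(W_T^{-1}b_T)_j\ge0\quad(j\in T),\qquad\tau|N_j|\le t_j\quad(j\notin T).$$

Equalities have probability zero, so in this case Lemma 1 also gives uniqueness.

Apply Lemma 3(i) with $e=b_T/\sqrt n$. In distribution, $W_T^{-1}b_T$ is a positive multiple of $ub_T+G$, where

$$u=(\chi_{n-s+2}-e^TG)/\sqrt n=1+o_P(1/\log p)$$

and $G$ is independent of the $N_j$. Up to $o(1)$, the required probability therefore lies between the two products obtained from (14) by replacing $t$ with $u_\pm t$, for deterministic $u_\pm=1\pm o(1/\log p)$.

Along subsequences where $\sum_{j\le p}\bar\Phi(t_j)$ is bounded, (5) shows that these products differ by $o(1)$. Along subsequences where it diverges, both tend to zero. ∎

### 3.2. The standard Dantzig estimator

The set $F$ has a simple description in the original units. Let $g^*$ be the shortest vector with $x_j^Tg^*=\operatorname{sgn}\beta_j$ on $T$ and $|x_j^Tg^*|\le1$ off $T$. By Lemma 5(i), whp $g^*$ exists, is a multiple of $g$, and

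$$F=\{j\notin T:|x_j^Tg^*|=1\}.$$

Thus $F$ depends only on $X$ and $\operatorname{sgn}\beta$.

**Theorem 2.** *Assume that $\Lambda\log p=o(n)$ and fix $\gamma\in(0,1)$. The set $F$ differs in $o_P(1+\Lambda)$ elements from a set that contains each $j\notin T$ independently with probability $2\bar\Phi(t_j)$. Whp the following statements hold simultaneously for all $r\ge A\sigma\sqrt{\log p}$.*

*(i) If*

$$|\theta_j|\ge r\Big\{(1+\gamma)\frac{t_j\Gamma}n+t_j\sqrt{\frac sn}+2\Big\}\quad\text{for all }j\in T,\tag{15}$$

*then $\hat\beta_D$ is unique, has the correct signs on $T$, and has support exactly $T\cup F$. Uniformly in $j\in F$,*

$$\hat\theta_{D,j}=r\,(\operatorname{sgn}b_j+o(1))+\xi_j,$$

*where $\xi$ is the error of least squares on $T\cup F$.*

*(ii) If*

$$|\theta_j|\le r\Big\{(1-\gamma)\frac{t_j\Gamma}n-t_j\sqrt{\frac sn}-2\Big\}\quad\text{for some }j\in T,$$

*then $\hat\beta_D$ omits a relevant variable or gives it the wrong sign.*

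*Proof.* The first claim is Lemma 5(ii). For the rest, we verify the assumptions of Lemma 1 with $w=t$.

The first part of (a) is Lemma 5(i). For $j\notin S$, Lemmas 2 and 6 give

$$|z_j^T(\varepsilon-Z\delta)|\le(a+o(1))r\ell_j<r\ell_j.$$

For $j\in F$ we have $\delta_j=\xi_j-r(y_j+o(1))$, with $|\xi_j|\le ar$ and $y_j=-\operatorname{sgn}b_j$. This gives (b) and the stated expansion.

For $j\in T$, the same lemmas give

$$\big|\operatorname{sgn}(\theta_j)(\theta_j+\delta_j)-(|\theta_j|-r\omega t_j)\big|\le(1+a+o(1))r<2r.$$

Whp $|\omega-\Gamma/n|\le\gamma\Gamma/n+\sqrt{s/n}$. So $\theta+\delta$ keeps all signs on $T$ in case (i) and loses one in case (ii), and Lemma 1 gives both conclusions. The only events involving $r$ are those of Lemma 2, which hold for all allowed $r$ at once. ∎

**Remark 1.** Since $t_j\le\sqrt n$ on $T$, (6) shows that for large $n$ condition (15) follows from

$$\min_{j\in T}|\theta_j|\ge4r\sqrt{s+\Lambda}.\tag{16}$$

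The finer condition (15) exhibits an extra shrinkage $rt_j\Gamma/n$ caused by the false discoveries. It is proportional to $1/d_j$, so it falls most heavily on relevant variables of low variance. Within the range of (i), increasing $r$ removes no false discovery.

We can now compare the two estimators directly. Let $FDR_D$ be the proportion of irrelevant variables among those selected by $\hat\beta_D$.

**Theorem 3.** *Assume that $\Lambda\log p=o(n)$ and that (15) holds. Then*

$$\|X(\hat\beta_D-\beta)\|^2=(1+o_P(1))\,r^2(s+|F|),\qquad|D(\hat\beta_D-\beta)|_1=(1+o_P(1))\,r(s+|F|).$$

*Consequently, both ratios*

$$\frac{\|X(\hat\beta_D-\beta)\|^2}{\|X(\hat\beta_N-\beta)\|^2}\qquad\text{and}\qquad\frac{|D(\hat\beta_D-\beta)|_1}{|D(\hat\beta_N-\beta)|_1}$$

*equal $(1+o_P(1))/(1-FDR_D)$. If also $s+\Lambda\to\infty$, they equal*

$$(1+o_P(1))\Big(1+\frac\Lambda s\Big),$$

*and $FDR_D=\Lambda/(s+\Lambda)+o_P(1)$.*

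*Proof.* By the proof of Theorem 2, whp $\hat\theta_D=\theta+\delta$ and $FDR_D=|F|/(s+|F|)$. Apply Lemma 2 and Theorem 1. Since $|F_0|$ has mean $\Lambda$ and variance at most $\Lambda$,

$$|F|=\Lambda+O_P(\sqrt\Lambda)+o_P(1+\Lambda),\tag{17}$$

which gives the last claims. ∎

**Remark 2.** Under these assumptions, no choice of units makes the standard estimator better than the normalized one to first order. This includes units in which the relevant predictors have the largest variances. If $s+\Lambda\to\infty$, the two estimators have equivalent errors exactly when $\Lambda=o(s)$.

### 3.3. Case of arbitrary imbalance

For large $\Lambda$ the certificate $g^*$ need not exist. A monotonicity argument still gives the order of the error. We write $B_n\asymp_PB_n'$ if both $B_n/B_n'$ and $B_n'/B_n$ are bounded in probability.

**Theorem 4.** *Assume that $p\ge n^{1+c_0}$ for a fixed $c_0>0$. Put $k^*=\min\{s+\Lambda,\ n/\log p\}$ and assume that $\min_{j\in T}|\theta_j|\ge4r\sqrt{k^*}$. Then, for arbitrary variances,*

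$$\|X(\hat\beta_D-\beta)\|^2\asymp_Pr^2k^*.$$

*Proof.* By passing to subsequences, it suffices to treat two cases. If $\Lambda\log p/n\to0$, use (16), Theorem 3 and (17). So suppose that $\Lambda\log p/n$ is bounded away from zero.

*Upper bound.* The quotient property of Gaussian matrices [4, Chapter 11] states that, for $p\ge2n$, whp

$$\|R\|\le C\sqrt{n/\log(ep/n)}\;|Z^TR|_\infty\quad\text{for all }R\in\mathbb R^n.$$

Apply it to the residual of $\hat\theta_D$. Together with $\|\varepsilon\|^2=O_P(n\sigma^2)$ and (1), this gives the bound $O_P(r^2n/\log p)$.

*Lower bound.* Take any integers $k\to\infty$ with $s\le k=o(n/\log p)$. Choose $\Delta>0$ such that $\sum_{j\notin T}2\bar\Phi(t_j+\Delta)=k$. Let $t'=t$ on $T$ and $t'=t+\Delta$ off $T$.

The program $(P_{t'})$ is the standard Dantzig program for another variance profile, with the same $Z$ and $\theta$. It satisfies the assumptions of Theorem 2(i). By Lemma 2 and (17), its solution $\hat\theta'$ has $|\hat\theta'_{\bar T}|_1=(1+o_P(1))rk$. The two programs have the same feasible set, so adding their optimality inequalities gives

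$$|(\hat\theta_D)_{\bar T}|_1\ge|\hat\theta'_{\bar T}|_1=(1+o_P(1))rk.\tag{18}$$

If $\hat\theta_D$ has at most $k$ nonzero coordinates, then (4) and (18) give, whp,

$$\|Z(\hat\theta_D-\theta)\|^2\ge\frac{|(\hat\theta_D)_{\bar T}|_1^2}{2k}\ge\frac{r^2k}3.$$

Otherwise at least $k$ constraints of $(P_t)$ are active, as in [10, Lemma 3]. Indeed, with fewer active constraints than nonzero coordinates, some nonzero direction within the support would preserve all of them. Small moves both ways would remain feasible and optimal, contradicting extremality.

By Lemma 2, each active $j$ satisfies $|z_j^TZ(\hat\theta_D-\theta)|\ge(1-a)r\ell_j$. Applying (4) to $k$ of these columns gives

$$\|Z(\hat\theta_D-\theta)\|^2\ge(1-a)^2r^2k/3.$$

So this last bound holds whp in both cases. Since $k\log p/n$ may tend to zero arbitrarily slowly, the squared error divided by $r^2n/\log p$ is bounded away from zero in probability. ∎

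**Remark 3.** When $\Lambda$ is of order $n/\log p$ or larger, Theorem 4 gives the order of the error but not its constant. Our results also do not describe the full solution once a relevant variable has been lost, and they do not cover correlated predictors.

### 3.4. Examples

Both examples assume the signal conditions of the theorems they use.

**Example 1 (worst case for a given imbalance).** Let $p\ge n^{1+c_0}$. If $\max_jd_j/\min_jd_j\le K$, then $t_j\ge\sqrt{n/s}/K$ for all $j$. By (14), the two estimators are whp *identical* whenever

$$K^2\le\frac n{2s\log p}.$$

In this range the factor of order $K^2$ in [10, Theorem 9] can be removed altogether, even if $K\to\infty$.

The threshold is sharp. Take $d_j=1$ on $T$ and $d_j=K$ off $T$, with $K^2=Bn/(2s\log p)$ for a fixed $B>1$. Then $\Lambda=p^{1-1/B+o(1)}$ and the estimators differ whp. If $p^{1-1/B}\ge n^{1+c_0}$, Theorem 4 gives a squared error of order $r^2n/\log p$, that is, of order $K^2r^2s$.

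For the effect on relevant variables, take $s=1$ and choose $K$ so that $\Lambda=n^{0.9}$. The relevant index then has $t_j\Gamma/n\ge n^{0.4}/2$. A coefficient with $|\theta_j|=n^{0.3}r$ is whp omitted or given the wrong sign by $\hat\beta_D$, whereas $|\theta_j|\ge2r$ suffices for $\hat\beta_N$.

**Example 2 (power-law variances).** The simulations in [10] use $d_j^2=j^\alpha$ and eight relevant predictors, including the first. Keep this structure and let $p=\lfloor n^\psi\rfloor$ with $\psi>1$ and $r=A\sigma\sqrt{\log p}$. Then $t_j^2$ is of order $n/j^\alpha$.

If $\alpha<1/\psi$, the two estimators coincide whp. If $\alpha\ge1/\psi$, then $\Lambda$ is of order $p$. Provided that $d_j|\beta_j|\ge4A\sigma$ on $T$, we obtain

$$\frac1n\|X(\hat\beta_D-\beta)\|^2\asymp_P\sigma^2,\qquad\frac1n\|X(\hat\beta_N-\beta)\|^2\asymp_P\frac{\sigma^2\log p}n.$$

Thus at $\alpha=1/\psi$ the standard estimator passes from exact agreement with the normalized one to inconsistency in prediction.
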